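# Sampled Case-Factor Diagrams for Approximate Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Markov random field with $N$ energy terms, $d$ values per variable and tree width $w$ has a case-factor diagram (CFD) with $O(Nd^w)$ nodes. We show that, for approximating the partition function and the marginals, the base $d$ can be replaced by any number above $d/2^h$. Here $h$ is the least entropy of a variable given all the others. The price is a factor quasi-polynomial in the size of the model and the inverse error. The result holds for all fields of bounded degree, and for fields of bounded arity and any degree whose total interaction at each variable is bounded. In particular, it gives a base below 2 for Ising models at every positive temperature. For every hypergraph, the new base is optimal among unbiased constructions that do not inspect the energies.

## 1 Introduction

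In this paper we ask how large a case-factor diagram (CFD) must be to support inference in a Markov random field (MRF). A CFD describes a set of configurations by casing on variables and factoring into independent subproblems. McAllester, Collins and Pereira [1] introduced CFDs and showed that the partition function and all marginals of a CFD model can be computed in linear time. Their main representation theorem gives a CFD of size $O(Nd^w)$ for an MRF with $N$ terms, domain size $d$ and tree width $w$.

No CFD for the full feasible set can have fewer than $d^w$ nodes (see Section 8). However, approximate inference does not need the full feasible set. Suppose that every variable has entropy at least $h$ bits, whatever the values of the others. We construct a random CFD of size

$$\left(\frac{d}{2^h}+\eta\right)^{w}\cdot 2^{\mathrm{polylog}(Nn/\varepsilon\delta)},$$

where $n$ is the number of variables and $\eta>0$ is any constant. With probability $1-\delta$, it yields the partition function with relative error $\varepsilon$ and all single-variable marginals with additive error $\varepsilon$. For $h=0$ the base is that of [1], up to $\eta$. For every $h>0$ it can be made strictly smaller.

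As an example, consider an Ising model, on any graph, in which the absolute values of the coefficients at each spin sum to at most $\beta$. The base 2 is replaced by

$$e^{\beta\tanh\beta}/\cosh\beta .$$

This is about $1.39$ at $\beta=1$ and $1.83$ at $\beta=2$, and it is below 2 for every finite $\beta$. Approximating the partition function is NP-hard for each $\beta>1$ [2].

The construction groups the variables into blocks and keeps a small random set of joint values for each block. The main problem is to choose the blocks. Each bag of the decomposition must meet only a few of them, and the blocks it meets must contain almost no variables from outside the bag. We show that such blocks always exist when the degree is bounded. A further expansion handles variables with many weak interactions.

We also prove two converses. For every hypergraph, an unbiased construction that ignores the energies needs $(d/2^h)^w2^{-O(\sqrt w)}$ nodes. Under the strong exponential time hypothesis, no algorithm of any kind improves the base when it is an integer divisor of $d$ greater than one.

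The improvement has a definite scope. It is randomized and approximate, and it does not cover the Viterbi problem. For fixed $d$ it is a gain only when $w$ exceeds a polylogarithmic threshold, as it does on square grids and expanders.

Several lines of earlier work are related. For exact computation, Komarath, Pandey and Rahul [3] showed that $d^w$ is the monotone circuit complexity for every fixed graph, using the method of Jerrum and Snir [4]. Lokshtanov, Marx and Saurabh [5] gave conditional lower bounds on the base for general algorithms. Fractional hypertree width and submodular width give smaller representations when the tables are sparse [6, 7], but not when all entries are positive.

For approximation, importance sampling needs a number of samples exponential in a divergence that typically grows with $n$ [8]. Our exponent is the divergence per variable, $\log d-h$, multiplied by $w$ instead of $n$. Running exact inference on sampled values is the idea behind AND/OR importance sampling [9], particle belief propagation [10] and product-form estimators [11], and our estimator is of this kind. When variables are sampled one at a time, the number of samples per variable must in general grow with $n$, so nothing is saved for fixed $d$. Markov chain bounds exponential in cut width are also known [12], but their base grows without bound as the temperature falls. We know of no earlier bound with a base below $d$ at all temperatures.

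## 2 Markov Random Fields and CFD Models

We begin with notation. Logarithms are to base 2. An MRF $M$ has $n$ variables, each with $d\ge2$ values, and energy terms $\Psi_1,\dots,\Psi_N$. Term $k$ is a function of the variables in a declared *scope* $V_k$. Every variable lies in some scope. A configuration $\rho$ has probability

$$P(\rho)=\frac1Z e^{-\Psi(\rho)},\qquad \Psi(\rho)=\sum_k\Psi_k(\rho).$$

We allow infinite energies, provided $Z>0$. The *degree* of $M$ is the largest number of scopes containing one variable. The *arity* is the largest size of a scope.

A CFD is an expression built from $\mathsf{unit}$, $\mathsf{empty}$, $\mathsf{case}(z,D_1,D_2)$ and $\mathsf{factor}(D_1,D_2)$. The Boolean variable $z$ of a case may not occur in $D_1$ or $D_2$. The two arguments of a factor may not share variables. Identifying a truth assignment with its set of true variables, the feasible set $F(D)$ is given by

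$$\begin{aligned}
F(\mathsf{unit})&=\{\emptyset\},\qquad F(\mathsf{empty})=\emptyset,\\
F(\mathsf{case}(z,D_1,D_2))&=\{\sigma\cup\{z\}:\sigma\in F(D_1)\}\cup F(D_2),\\
F(\mathsf{factor}(D_1,D_2))&=\{\sigma_1\cup\sigma_2:\sigma_i\in F(D_i)\}.
\end{aligned}$$

The size $|D|$ is the number of distinct subexpressions. A multi-way case is a chain of cases ending in $\mathsf{empty}$. A *CFD model* gives each Boolean variable an energy, and an assignment has the total energy of its true variables.

Following [1], we encode a configuration by Boolean variables "$y=v$" of energy zero and *term variables* "$k,\alpha$" of energy $\Psi_k(\alpha)$, where $\alpha$ assigns values to $V_k$. A *restriction* of $M$ is a CFD, with these energies, whose feasible set consists of the encodings of some of the configurations.

It is convenient to describe tree width by the dtrees of Darwiche [13].

**Definition 1** *A dtree for $M$ is a rooted full binary tree whose leaves are the $N$ terms. For a variable $y$, let $T_y$ be the smallest subtree containing the terms whose scopes contain $y$. The bag of a node $x$ is $\{y:x\in T_y\}$. The width of the dtree is the size of its largest bag. The tree width of $M$ is the least width of a dtree.*

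As in [1], this is one more than the usual graph-theoretic quantity. The subproblems generated in [1] from a variable order of width $w$ form a dtree of width at most $w$. In our upper bounds a dtree is given and $w$ is its width.

For a CFD model $D$ and a set $E$ of configurations, let $Z(D,E)$ be the total weight of the feasible assignments whose variables "$y=v$" describe a configuration in $E$.

**Definition 2** *A random CFD model $D$, with a scale $\theta>0$, is $(\varepsilon,\delta)$-accurate for $M$ if every fixed set $E$ of configurations satisfies*

$$\Pr\left[\ \left|\frac{Z(D,E)}{\theta Z}-P(E)\right|>\varepsilon\ \right]\le\delta .$$

Throughout, $0<\varepsilon,\delta<1$ and $L=\log(2Nn/(\varepsilon\delta))$.

## 3 Entropy

We use two measures of the randomness in an MRF. The first can be read off from the terms around each variable. The second is the one needed in the proofs.

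**Definition 3** *The local entropy $h(M)$ is the minimum Shannon entropy of the conditional distribution of a variable given values for all the other variables. The minimum is over variables and over conditions of positive probability. For $0<s\le1$, we say that $M$ has $s$-rate $h$ if every set $A$ of variables satisfies*

$$\sum_\alpha P(y_A=\alpha)^{1+s}\le 2^{-sh|A|}.\tag{1}$$

Thus (1) says that $y_A$ has Rényi entropy of order $1+s$ at least $h|A|$. Every MRF has $s$-rate zero.

**Lemma 1** *Every MRF has $s$-rate $\max(0,h(M)-sd)$.*

**Proof:** Let $p$ be a distribution on $d$ values with entropy at least $h(M)$. We have $e^{-t}\le1-t+t^2/2$ for $t\ge0$, and $t\ln^2t\le1$ for $0<t\le1$. Hence

$$\sum_v p(v)^{1+s}\le 1-s\,h(M)\ln2+s^2d/2\le 2^{-s(h(M)-sd)}.$$

The left side is convex in $p$. The distribution of a variable given some of the others is a mixture of its distributions given all of them, so it satisfies the same bound. Adding the variables of $A$ one at a time now gives (1). ∎

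As an example, consider uniform proper $d$-colorings of a graph of maximum degree $\Delta<d$. At least $d-\Delta$ colors are always available at a vertex, so $d/2^{h(M)}\le d/(d-\Delta)$.

The rate can be positive even when $h(M)=0$. Consider uniform independent sets in a graph of maximum degree $\Delta$. Condition on all vertices other than $y$ and its neighbors. The neighbors are then all unoccupied with probability at least $2^{-\Delta}$, so each value of $y$ has probability at most $1-2^{-\Delta-1}$. Every set $A$ contains at least $|A|/(\Delta+1)$ pairwise nonadjacent vertices. Therefore (1) holds, for every $s$, with $h=-\log(1-2^{-\Delta-1})/(\Delta+1)>0$.

## 4 Blocks of Variables

Here we show that the variables can be grouped into a few blocks per bag with almost no increase in width. The proof combines centroid decomposition with a grid partition of the kind used in range searching. For $0<\eta\le1$ and an integer $r\ge1$, put

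$$\ell=\lceil\log 2N\rceil,\qquad g=\lceil4r\ell/\eta\rceil,\qquad J=\ell g^r.\tag{2}$$

**Lemma 2** *Consider a tree with at most $2N-1$ nodes. Suppose that each variable $y$ has a list of $r$ nodes, called its marks, and let $R_y$ be the smallest subtree containing them. Suppose that each node lies in at most $w$ of these subtrees. Then the variables can be partitioned, in polynomial time, into blocks $U$ such that:*

1. *Each $R_U=\bigcup_{y\in U}R_y$ is a subtree.*
2. *Each node lies in $R_U$ for at most $J$ blocks $U$, and these blocks contain at most $(1+\eta)w$ variables in all.*

**Proof:** Choose a node $c$ whose removal leaves components of at most half the size. The variables with $c\in R_y$ form the *class* of $c$. Every other $R_y$ lies within one component, and we continue recursively in each component. Each node belongs to at most $\ell$ of the pieces considered in this recursion. So it meets subtrees from at most $\ell$ classes.

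Fix the class of $c$, which has at most $w$ variables, and root its piece at $c$. For $y$ in the class, $R_y$ is the union of the paths from $c$ to the marks of $y$. Thus $x\in R_y$ exactly when some mark of $y$ is at or below $x$.

List the marks of the class, with multiplicity, in preorder, breaking ties arbitrarily. Cut the list into at most $g$ consecutive *buckets*, each with at most $q=\lceil rw/g\rceil$ marks. Put two variables of the class in the same block if, for every $i$, their $i$th marks lie in the same bucket. The class then has at most $g^r$ blocks. Each $R_U$ is connected because all its members' subtrees contain $c$.

It remains to count the variables $y$ of the class whose block $U$ has $x\in R_U$ although $x\notin R_y$. For such a $y$, some member of $U$ has its $i$th mark at or below $x$, while the $i$th mark of $y$, in the same bucket, is not. The marks at or below $x$ form a consecutive run of the list. So this bucket crosses one of the two ends of the run.

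There are therefore at most $2q$ such variables, and none if $q=1$. If $q>1$ then $q\le2rw/g$. Each class thus contributes at most $4rw/g\le\eta w/\ell$ extra variables at $x$. Summing over at most $\ell$ classes proves the lemma. ∎

## 5 Sampled CFDs for MRFs

We now define the CFD. Let $M$ have degree at most $r$ and $s$-rate $h\ge0$. Apply Lemma 2 to the dtree. The marks of $y$ are the terms containing it, repeated if necessary, so that $R_y=T_y$. Put

$$b=d\,2^{-h},\qquad \lambda=\left(\frac{8n}{s\varepsilon^2\delta}\right)^{1/s},\qquad K_U=\min\left(d^{|U|},\ \lceil\lambda b^{|U|}\rceil\right).\tag{3}$$

Condition (1) implies $b\ge1$. Independently for each block, choose a uniformly random set $S_U$ of $K_U$ assignments to $U$. A configuration *survives* if its restriction to every block $U$ lies in $S_U$. Each configuration survives with probability

$$\theta=\prod_U\theta_U,\qquad\text{where }\theta_U=K_U/d^{|U|}.$$

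Say that a block $U$ is *present* at a node $x$ if $x\in R_U$. It is *new* at $x$ if $x$ is the highest node of $R_U$ in the dtree. Let $\tau$ assign an element of $S_U$ to every block that is present but not new at $x$. The CFD $D(x,\tau)$ is defined as follows.

1. Case in turn on the variables of the blocks that are new at $x$, using the Boolean variables "$y=v$". Offer only values that can still be extended to an element of $S_U$. Each branch ends with an assignment $\tau'$ to all blocks present at $x$.

2. If $x$ has children $x_1,x_2$, continue with $\mathsf{factor}(D(x_1,\tau_1),D(x_2,\tau_2))$. Here $\tau_i$ is the restriction of $\tau'$ to the blocks present at both $x$ and $x_i$.

3. If $x$ is the leaf for term $k$, continue with $\mathsf{case}(\text{“}k,\tau'|_{V_k}\text{”},\mathsf{unit},\mathsf{empty})$.

Let $D$ be the CFD at the root. Since $R_U$ is connected, each block is cased at exactly one node of the dtree, and its value is passed to every term that needs it. Each term is handled at exactly one leaf. So the conditions on case and factor expressions hold, and $D$ is the restriction of $M$ to the surviving configurations.

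This gives our main theorem.

**Theorem 3** *Let $M$ have degree at most $r$, a dtree of width $w$, and $s$-rate $h$. Then $D$, with scale $\theta$, is $(\varepsilon,\delta)$-accurate for $M$. With $J$ and $\lambda$ as in (2) and (3),*

$$|D|=O\!\left(Nw\,(2\lambda)^J\,(d/2^h)^{(1+\eta)w}\right).$$

*The CFD can be built in expected time within a polynomial factor in $N$ and $n$ of this bound, without inspecting the energies.*

**Proof:** We have $K_U\le2\lambda b^{|U|}$. By Lemma 2, the number of assignments $\tau'$ at any node of the dtree is at most

$$Q=(2\lambda)^Jb^{(1+\eta)w}.$$

At most $2w$ variables are cased at that node. Each case expression of step 1 corresponds to a prefix of some $\tau'$, so there are at most $2wQ$ of them. Steps 2 and 3 add at most $Q$ expressions. Summing over the $2N-1$ nodes gives the size bound, and enumerating these expressions gives the time bound. Accuracy is Lemma 5 below. ∎

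**Corollary 4** *Fix $d$, $r$ and $\eta>0$. Every MRF with degree at most $r$, a dtree of width $w$, and $h(M)\ge h\ge0$ has an $(\varepsilon,\delta)$-accurate random restriction of size*

$$(d/2^h+\eta)^w\,2^{O(L^{r+2})}.$$

**Proof:** Choose constants $s,\eta'>0$ so that $(d2^{-h+sd})^{1+\eta'}\le d2^{-h}+\eta$ for all $0\le h\le\log d$. Apply Lemma 1, and then Theorem 3 with $\eta'$. We have $J=O(L^{r+1})$, $\log2\lambda=O(L)$ and $Nw\le2^L$. ∎

## 6 Inference on Sampled CFDs

**Accuracy.** We first show that the surviving configurations carry the right weight. The argument is a size-biased moment calculation, a standard device for sums of weakly dependent terms.

**Lemma 5** *Let $M$ have $s$-rate $h$. For any partition into blocks, choose the sets $S_U$ as in Section 5. Fix a set $E$ of configurations and put*

$$X=\frac1\theta\sum_{\rho\in E,\ \rho\text{ survives}}P(\rho).$$

*Then $\Pr[\,|X-P(E)|>\varepsilon\,]\le\delta$.*

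**Proof:** Write $p=P(E)$, so that $\mathbb EX=p$. Expanding one factor of $X$ and applying Jensen's inequality gives

$$\mathbb EX^{1+s}=\sum_{\rho\in E}P(\rho)\,\mathbb E[X^s\mid\rho\text{ survives}]\le\sum_{\rho\in E}P(\rho)\,\mathbb E[X\mid\rho\text{ survives}]^s.\tag{4}$$

Condition on the survival of $\rho$, and consider a configuration $\sigma$. If $\sigma_U=\rho_U$ then $\sigma_U\in S_U$. Otherwise $\sigma_U\in S_U$ has probability $(K_U-1)/(d^{|U|}-1)\le\theta_U$. These events are independent over blocks.

Call a block *thinned* if $\theta_U<1$. Group the configurations $\sigma$ by the set $\mathcal A$ of thinned blocks on which they agree with $\rho$. Write $A$ for the union of these blocks and $\theta_{\mathcal A}=\prod_{U\in\mathcal A}\theta_U$. Then

$$\mathbb E[X\mid\rho\text{ survives}]\le p+\sum_{\mathcal A\ne\emptyset}\frac{P(y_A=\rho_A)}{\theta_{\mathcal A}}.$$

The function $t\mapsto t^s$ is subadditive, so (4) gives

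$$\mathbb EX^{1+s}\le p^{1+s}+\sum_{\mathcal A\ne\emptyset}\theta_{\mathcal A}^{-s}\sum_\alpha P(y_A=\alpha)^{1+s}.$$

A thinned block has $\theta_U\ge\lambda2^{-h|U|}$. By (1), the summand for $\mathcal A$ is at most $\lambda^{-s|\mathcal A|}$. There are at most $n$ blocks and $n\lambda^{-s}\le1$. Therefore

$$\mathbb EX^{1+s}-p^{1+s}\le(1+\lambda^{-s})^n-1\le2n\lambda^{-s}=s\varepsilon^2\delta/4.\tag{5}$$

Finally, let $\varphi(t)=t^{1+s}-p^{1+s}-(1+s)p^s(t-p)$ for $t\ge0$. This function is convex, has minimum zero at $p$, and satisfies $\varphi''\ge s/2$ on $(0,2]$. Hence $\varphi(t)\ge s\varepsilon^2/4$ whenever $|t-p|\ge\varepsilon$. The left side of (5) is $\mathbb E\varphi(X)$, and Markov's inequality completes the proof. ∎

**The Partition Function.** Take $E$ to be the set of all configurations. The inside algorithm of [1] computes $Z(D,E)$ in $O(|D|)$ operations. Dividing by $\theta$ gives $Z$ with relative error at most $\varepsilon$, except with probability $\delta$.

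**Marginals.** Now also apply Definition 2 to the $nd$ events $y=v$. Except with probability $(nd+1)\delta$, every marginal of a variable "$y=v$" in the CFD model is within $2\varepsilon/(1-\varepsilon)$ of $P(y=v)$. The inside-outside algorithm of [1] computes all of them in $O(|D|)$ operations. For fixed $d$, rescaling $\varepsilon$ and $\delta$ changes $L$ by only a constant factor.

## 7 CFDs for Weak Interactions

Here we replace the bound on degree by a bound on total interaction. Define the *strength* of term $k$ to be

$$\gamma_k=1-\frac{\min e^{-\Psi_k}}{\max e^{-\Psi_k}}.$$

A hard constraint has strength one, and a nearly constant term has strength near zero.

**Theorem 6** *Fix $d$, $\kappa$, $\Lambda$ and $\eta>0$. Let $M$ have arity at most $\kappa$, a dtree of width $w$, and $h(M)\ge h\ge0$. Suppose that the terms containing any one variable have total strength at most $\Lambda$. Then $M$ has an $(\varepsilon,\delta)$-accurate random CFD model, with auxiliary Boolean variables, of size*

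$$(d/2^h+\eta)^w\,2^{L^{O(1)}}.$$

*It can be built in expected time of the same form.*

**Proof:** We use the expansion of Edwards and Sokal [14]. Put $m_k=\min e^{-\Psi_k}$. Let each term be either *inactive*, with weight $m_k$, or *active*, with weight $e^{-\Psi_k}-m_k$. Summing over these choices recovers $M$. Given a configuration of positive probability, the terms are active independently, term $k$ with probability at most $\gamma_k$. An inactive term does not need the values of its variables.

*Subtrees.* Fix a small constant $0<\xi<1$. We count a leaf as being below itself. Let $R_y$ consist of the highest node of $T_y$, together with each $x\in T_y$ below which the terms containing $y$ have total strength at least $\xi$. This set is closed upward in $T_y$. It is spanned by its highest node and at most $\Lambda/\xi$ lowest nodes, since distinct lowest nodes have disjoint sets of terms below them. So Lemma 2 applies with $r=\lfloor\Lambda/\xi\rfloor+1$. Choose the sets $S_U$ as before, with $\varepsilon/3$ in place of $\varepsilon$.

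*Truncation.* Call $y$ *faint* at $x$ if $x\in T_y\setminus R_y$. Let $W_x$ be the set of variables that are faint at $x$ and occur in an active term below $x$. The terms below $x$ that contain a variable faint at $x$ have total strength at most $\xi w$. Put

$$j=\lceil6\xi w+\log(4N/\varepsilon)\rceil,\qquad u=\kappa j.$$

By the Chernoff bound, at least $j$ of these terms are active with probability at most $2^{-j}$. We discard every choice of active terms for which some $|W_x|$ exceeds $u$. By a union bound over nodes, each configuration loses at most an $\varepsilon/2$ fraction of its weight.

*The CFD.* We extend the subproblem $D(x,\tau)$ by a set $W$ of at most $u$ variables faint at $x$, together with their values. At the root $W$ is empty. Step 1 is unchanged.

At an internal node $x$, before factoring, we case on a zero-energy variable "$x,W_1,W_2$". It ranges over the pairs that satisfy two conditions:

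- Each $W_i$ consists of at most $u$ variables faint at the child $x_i$.
- The members of $W_1\cup W_2$ that are faint at $x$ are exactly the members of $W$.

We pass $W_i$ and its values to $x_i$. These values are available, because each member of $W_i$ either lies in $W$ or belongs to a block present at $x$.

At the leaf for term $k$ we offer a variable "$k$ inactive" if $W=\emptyset$. We offer a variable "$k$ active, $\alpha$" if $W$ is the set of all variables faint at that leaf. In the latter case all the values $\alpha$ on $V_k$ are available. The energies of these variables are the negative natural logarithms of the corresponding weights.

By induction from the leaves, the set $W$ at each node must equal $W_x$. Conversely, the sets $W_x$ satisfy all the conditions if none has more than $u$ elements. So feasible assignments correspond one-to-one to surviving configurations paired with undiscarded choices of active terms.

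*Accuracy and size.* By Lemma 5, the error in Definition 2 is at most $\varepsilon/3+(\varepsilon/2)(1+\varepsilon/3)\le\varepsilon$, except with probability $\delta$.

The number of assignments to at most $u$ variables of one bag is at most

$$\Gamma=\sum_{i\le u}\binom wi d^i\le\xi^{-u}(1+\xi d)^w=\left(\xi^{-6\kappa\xi}(1+\xi d)\right)^w2^{O(L)}.$$

The CFD has size $O(NwQ\Gamma^3)$, with $Q$ as in Theorem 3. The base in the bound on $\Gamma$ tends to one as $\xi\to0$. Choosing $\xi$ small, and the other constants as in Corollary 4, proves the theorem. ∎

**Corollary 7** *Fix $\beta,\eta>0$. Consider an Ising model with spins $y_i=\pm1$ and energy $-\sum_{i<j}a_{ij}y_iy_j-\sum_ia_iy_i$. Suppose that the absolute values of the coefficients involving each spin sum to at most $\beta$. Given a dtree of width $w$, it has an $(\varepsilon,\delta)$-accurate random CFD model of size*

$$\left(\frac{e^{\beta\tanh\beta}}{\cosh\beta}+\eta\right)^w2^{L^{O(1)}}.$$

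**Proof:** A term with coefficient $a$ has strength $1-e^{-2|a|}\le2|a|$, so we can take $\Lambda=2\beta$. The conditional distribution of a spin is proportional to $e^{ty}$ for some $|t|\le\beta$. Its entropy $H$ satisfies $2^{1-H}=e^{t\tanh t}/\cosh t$, which increases with $|t|$. ∎

## 8 Lower Bounds

We now show that the base $d/2^h$ cannot be lowered. The following lemma adapts the parse tree argument of [3, 4] to restrictions. Its proof is in the appendix.

**Lemma 8** *Let $M$ have tree width $w$, and let $D$ be a restriction of $M$. There is a set of at most $|D|$ partial configurations, each on exactly $w$ variables, such that every configuration in $D$ extends one of them.*

We call these partial configurations *witnesses*. Each is extended by a $d^{-w}$ fraction of all configurations. Thus a CFD for the full feasible set has at least $d^w$ nodes, whatever the entropy.

For given scopes, an *oblivious scheme* is a random restriction $D$ together with random weights $\omega(\rho)\ge0$. The weights must vanish outside $D$ and satisfy $\mathbb E\,\omega(\rho)=1$ for every $\rho$. The distribution of $(D,\omega)$ may not depend on the energies. The estimate of $Z$ is $\sum_\rho\omega(\rho)e^{-\Psi(\rho)}$. The construction of Section 5 is such a scheme, with $\omega=1/\theta$ on surviving configurations.

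**Theorem 9** *Fix $d$ and $0<h\le\log d$, and consider any scopes of tree width $w$. Suppose that, for every MRF on these scopes with $h(M)\ge h$, an oblivious scheme returns at least $Z/2$ with probability at least $2/3$. Then*

$$\mathbb E|D|\ge(d/2^h)^w\,2^{-O(\sqrt w)}.$$

**Proof:** Identify the domain with $\mathbb Z_d$ and fix a positive distribution $\pi$ on it with entropy $h$. Choose independent uniform shifts $t_y$, independently of the scheme. Consider the MRF with

$$P_t(\rho)=\prod_y\pi(\rho_y-t_y),$$

obtained by placing each factor in one term whose scope contains $y$. It has $Z=1$ and local entropy $h$.

Define the score of a witness $\alpha$ to be the sum of $\log(d\,\pi(\alpha_y-t_y))$ over its $w$ variables. Let $\nu$ be the variance of $\log\pi(v)$ for $v\sim\pi$, and put

$$z=w(\log d-h)-\sqrt{6\nu w}.$$

Over the choice of $t$, the mean of $2^{\text{score}}$ is one. So the probability that some witness has score at least $z$ is at most $2^{-z}\,\mathbb E|D|$.

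For each configuration in $D$, choose a witness that it extends, without reference to $t$. Let $X'$ be the contribution to the estimate from configurations whose chosen witness has score below $z$.

Fix $D$, $\omega$ and $\rho$. Weighting the uniform distribution of $t$ by $d^nP_t(\rho)$ makes the differences $\rho_y-t_y$ independent with distribution $\pi$. Under this weighting the score has mean $w(\log d-h)$ and variance $\nu w$. By Chebyshev's inequality it is below $z$ with probability at most $1/6$. Hence

$$\mathbb EX'\le\tfrac16\sum_\rho d^{-n}\,\mathbb E\,\omega(\rho)=\tfrac16,$$

and $\Pr[X'\ge1/2]\le1/3$.

If no witness has score at least $z$, the estimate equals $X'$. Therefore $2/3\le2^{-z}\,\mathbb E|D|+1/3$, which gives $\mathbb E|D|\ge2^z/3$. ∎

The fields in this proof are easy for a method that inspects the energies. For such methods we have a conditional bound, by a reduction in the style of [5]. The randomized strong exponential time hypothesis (SETH) states that for every $c<2$ there is a $k$ such that $k$-SAT on $m$ variables has no bounded-error algorithm running in time $O(c^m)$.

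**Theorem 10** *Let $b\ge2$ be an integer dividing $d$, and let $0<\eta<1$. Assume randomized SETH. Then no algorithm approximates $Z$ within a factor of two, in time $(b-\eta)^w$ times a quasi-polynomial in the input length, for all MRFs with degree at most three, a given dtree of width $w$, and $d/2^{h(M)}\le b$.*

**Proof:** Take a $k$-CNF on $m$ variables. Split its variables into groups of at most $\lfloor t\log b\rfloor$, where $t$ is a large constant. Represent each group by $t$ digits in base $b$, using any surjection from digit strings to truth assignments. This uses $w_0=t\lceil m/\lfloor t\log b\rfloor\rceil$ digits.

Make one copy of all the digits for each clause. Add a term testing each clause on its own copy, and a term testing equality of consecutive copies of each digit. The degree is at most three. Attaching the terms along a path, one copy after another, gives a dtree of width at most $w_0+1$.

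Each MRF variable consists of a digit and a second coordinate with $d/b$ values that no term reads. Thus $h(M)\ge\log(d/b)$. Give a satisfied test energy zero and a violated test energy $n\ln d+2$. Then $Z\ge1$ if the formula is satisfiable, and $Z\le e^{-2}<1/4$ otherwise.

For fixed $k$ and $t$ the MRF has size polynomial in $m$. If $t$ is large enough, the assumed algorithm decides satisfiability in time $O(c^m)$ for some $c<2$ independent of $k$. ∎

## 9 Conclusions

We have shown that entropy reduces the size of the CFD needed for approximate inference. The base $d$ in the tree width bound becomes $d/2^h$, up to an arbitrarily small increase and a quasi-polynomial factor. This holds for bounded degree and, at bounded arity, for bounded total interaction. The inside and inside-outside algorithms apply to the smaller CFD without change. The base is optimal for oblivious schemes on every hypergraph, and conditionally optimal for all algorithms in the cases of Theorem 10. We do not know whether the quasi-polynomial factor can be made polynomial, or whether the same base is attainable with no bound on degree or interaction.

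## Appendix: Proof of Lemma 8

A *trace* of $D$ is a tree obtained by unfolding $D$ from the root. It keeps both children of each factor and one child of each case, and it never reaches $\mathsf{empty}$. A trace *sets* a Boolean variable when it takes the first branch of a case on that variable. By induction, the feasible assignments of $D$ are exactly the sets of variables set by its traces. The conditions on CFD expressions ensure that no trace sets a variable twice. Since $D$ is a restriction, each trace sets exactly one term variable for each term, and these agree on shared MRF variables.

For a set $A$ of terms, let $\partial A$ be the set of MRF variables that occur both in a term of $A$ and in a term outside $A$.

Suppose that a node $G$ occurs in traces for configurations $\rho$ and $\rho'$. Let $A$ and $A'$ be the sets of terms whose variables are set in the two subtraces at $G$. Replacing the first subtrace by the second gives another trace. It sets one variable per term, so $A=A'$. Its terms in $A$ take their values from $\rho'$ and the others take theirs from $\rho$, so $\rho$ and $\rho'$ agree on $\partial A$. Thus $G$ determines a set $A(G)$ of terms and an assignment $\alpha(G)$ to $\partial A(G)$.

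We now label nodes with partial configurations.

- If $\mathsf{factor}(G_1,G_2)$ occurs in some trace, label it with $\alpha(G_1)\cup\alpha(G_2)$.
- If some trace takes the first branch $G_1$ of a case on "$k,\alpha$", label that case with $\alpha\cup\alpha(G_1)$.

A configuration whose trace uses a node in the stated way extends its label. There are at most $|D|$ labels.

Consider the trace of a configuration $\rho$. Give each case that sets a term variable an extra child, a leaf for that term. Delete the subtrees containing no such leaf, and suppress the nodes with only one child. The result is a dtree, so it has a bag with at least $w$ variables.

The bag of the leaf for term $k$ is $V_k$. The bag of an internal node whose children contain the term sets $A_1$ and $A_2$ is $\partial A_1\cup\partial A_2$. In both cases the bag lies in the domain of a label that $\rho$ extends. Keeping the labels with at least $w$ variables, and restricting each to exactly $w$ of them, gives the witnesses. ∎
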